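\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\inlaw}{\stackrel{d}{\longrightarrow}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Short proofs for max-linear graphical models\\ on trees of transitive tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a max-linear graphical model, a large value of one heavy-tailed factor spreads along the edges of a directed acyclic graph. For trees of transitive tournaments, Asenova and Segers showed that the tail limit given an exceedance at one node factorizes into independent increments exactly when the graph has a unique source. We give a short proof of this theorem. Sufficiency comes from cutting the graph at a single node, and necessity from asking whether all coordinates of the limit can be positive at once. The assumption that shortest paths are critical is not needed. We also give elementary proofs of the two companion results, on the global Markov property and on identifiability with latent variables.
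\end{abstract}

\section{Introduction}

When a variable in a heavy-tailed factor model is very large, a single factor is typically responsible. The joint tail of the model is therefore described by a randomly chosen column of its coefficient matrix \citep{EKS,Seg}. In the recursive max-linear models of \citet{GK}, this matrix is generated by edge weights on a directed acyclic graph (DAG).

\citet{AS} consider such a model $X=(X_v,\,v\in V)$ on a \emph{tree of transitive tournaments} (ttt), a DAG whose skeleton is a block graph. Their main theorem concerns the limit of
\[
 \law(X_v/X_u,\ v\in V\mid X_u>t),\qquad t\to\infty .
\]
It says that the limit consists of products of independent increments along shortest trails if and only if the ttt has a unique source. They show that this condition is also equivalent to the global Markov property on the skeleton, and they determine which variables may be latent without loss of identifiability. These are Propositions~3.1, 3.3 and~4.2 in the arXiv version of their paper.

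The original proof of the factorization computes the law of a coordinate of the limit in seven configurations and compares it with the law of the corresponding product. The converse is a second case analysis, on the position of $u$ relative to a v-structure. The Markov property is derived from the $*$-separation theory of \citet{AKLT}. Identifiability is proved by matching all atoms of the angular measure to nodes, and its converse uses invariance of domain and the Markov property.

Products of independent increments also arise for Markov trees \citep{Seg}, Markov random fields on block graphs \citep{ASblock} and extremal tree models \citep[Proposition~1]{EV}. From this literature we take the plan of growing the graph outward from $u$. The induction step is a form of extremal conditional independence, which \citet[Section~7.2]{EIS} establish for recursive max-linear models within a general theory for infinite measures. For models with densities, \citet[Theorem~3.1]{MES} describe the groups of variables that can be large together by gluing such groups over cliques. Our proof of the converse is in a similar spirit. None of these results is used below.

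The contribution of this paper lies in the proofs. First, we obtain the factorization from one observation: when the graph is cut at a node, a factor on the side of the source acts on the other side in fixed proportions. The required independence is then independence from a constant. This gives the joint law directly, with no classification of trails and no criticality assumption. Second, the converse takes a few lines: the products can all be positive together, whereas a positive column belongs to a common ancestor of all nodes. Third, we restore latent variables one at a time, so that only one atom has to be recognized at each step. Beyond elementary probability, we rely on two textbook facts: the blocks of a connected graph form a tree, and a max-stable law determines its angular measure. The latter is needed only for identifiability.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:tail} states the factorization and the Markov property, and Section~\ref{sec:id} the identifiability criterion. After a short discussion, the appendices give complete proofs.

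\section{Notions and definitions}\label{sec:def}

\subsection{Directed graphs}

Let $\T=(V,E)$ be a finite connected DAG with at least two nodes. Its skeleton $T$ is obtained by forgetting directions. A \emph{path} follows the directions of the edges, while a \emph{trail} may ignore them. We write $\pa(v)$ and $\an(v)$ for the sets of parents and ancestors of $v$, and $\Pa(v)$ and $\An(v)$ when $v$ is included. For a vector $x$ and $W\subseteq V$, put $x_W=(x_v,\,v\in W)$.

A node with $\pa(v)=\varnothing$ is a \emph{source}. By following parents upward, we see that $r$ is the unique source if and only if $r\in\An(v)$ for all $v$. A \emph{v-structure} is a triple $a\to v\leftarrow a'$ with $a,a'$ distinct and non-adjacent. We say that $w$ \emph{lies between} $i$ and $v$ if every trail from $i$ to $v$ visits $w$. This includes the case $w\in\{i,v\}$.

\subsection{Trees of transitive tournaments}

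The \emph{blocks} of $T$ are its maximal biconnected subgraphs, bridges included. Joining each block to each of its nodes produces a tree \citep[Section~3.1]{Die}, which we call the \emph{incidence tree}.

\begin{definition}
The DAG $\T$ is a tree of transitive tournaments (ttt) if all blocks of $T$ are complete.
\end{definition}

From now on $\T$ is a ttt. A block with its directions is called a \emph{tournament} and denoted by $\tau$, with node set $V_\tau$. By acyclicity, the edges of $\tau$ order $V_\tau$ linearly. The first node is the \emph{source of $\tau$}. The following facts are known from \citet{AS} and are reproved in Appendix~\ref{app:graph}.

\begin{lemma}[Graph properties]\label{lem:graph}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Two nodes are joined by a unique shortest trail. Each of its interior nodes lies between the endpoints and belongs to at least two tournaments. If $i\in\an(v)$, the shortest trail from $i$ to $v$ is a path, denoted by $p(i,v)$.
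\item In a v-structure $a\to v\leftarrow a'$, the node $v$ lies between $a$ and $a'$, and $\An(a)\cap\An(a')=\varnothing$. The source of $\T$ is unique if and only if there is no v-structure.
\item If $\T$ has a unique source and $v\in V_\tau$ is not the source of $\tau$, then $\pa(v)\subseteq V_\tau$.
\end{enumerate}
\end{lemma}

\subsection{The max-linear model}

Let $Z_v$, $v\in V$, be independent with $\P(Z_v\le z)=e^{-1/z}$ for $z>0$. Given edge weights $\theta=(c_e,\,e\in E)\in(0,1)^E$ and scales $c_{vv}>0$, set
\begin{equation}\label{eq:sem}
 X_v=\bigvee_{i\in\pa(v)}c_{iv}X_i\vee c_{vv}Z_v,\qquad v\in V.
\end{equation}
The weight $c_p$ of a path $p$ is the product of its edge weights. Let $\gamma_{iv}$ be the largest weight of a path from $i$ to $v$, with $\gamma_{vv}=1$, and $\gamma_{iv}=0$ if $i\notin\An(v)$. Successive substitution in \eqref{eq:sem} gives
\[
 X_v=\bigvee_{i\in V}b_{vi}Z_i,\qquad b_{vi}=c_{ii}\gamma_{iv},
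\]
so that $b_{vi}>0$ exactly when $i\in\An(v)$. We require unit-Fr\'echet margins, that is,
\begin{equation}\label{eq:norm}
 \sum_{i\in V}b_{vi}=1,\qquad\text{or equivalently}\qquad
 c_{vv}=1-\sum_{i\in\an(v)}c_{ii}\gamma_{iv}.
\end{equation}
On any DAG, this recursion determines the scales from the edge weights.

Let $\mathring\Theta$ be the set of $\theta$ for which all resulting scales are positive. Let $\mathring\Theta_*\subseteq\mathring\Theta$ be the subset on which \emph{criticality} holds: for all $v$ and $i\in\an(v)$, the only path from $i$ to $v$ of weight $\gamma_{iv}$ is $p(i,v)$. The set $\mathring\Theta_*$ is open, since it is defined by finitely many strict inequalities between continuous functions. \citet{AS} assume $\theta\in\mathring\Theta_*$ in all three results. We assume only $\theta\in\mathring\Theta$ until Section~\ref{sec:id}.

Three elementary facts will be used repeatedly. Concatenating paths at $w$ shows that
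\begin{equation}\label{eq:prod}
 b_{vi}\ge b_{wi}\gamma_{wv},\qquad\text{with equality if $w$ lies between $i$ and $v$.}
\end{equation}
Next, let $J_u$ be the almost surely unique index $j$ with $X_u=b_{uj}Z_j$. The variables $1/(b_{uj}Z_j)$, $j\in\An(u)$, are independent exponentials whose rates $b_{uj}$ sum to one. Their minimum is independent of the index attaining it, so
\begin{equation}\label{eq:J}
 J_u\indep X_u,\qquad \P(J_u=j)=b_{uj}.
\end{equation}
Finally, \eqref{eq:prod} and $X_i\ge c_{ii}Z_i$ give
\begin{equation}\label{eq:ratio}
 X_v\ge\gamma_{iv}X_i\ge b_{vi}Z_i,\qquad\text{with equalities on $\{J_v=i\}$.}
\end{equation}

\subsection{The angular measure}

For non-empty $U\subseteq V$, let $\beta_l=(b_{vl},\,v\in U)$ be the $l$-th column of the coefficient matrix, restricted to $U$. The angular measure of $X_U$ is
\[
 H_U=\sum_{l:\,\beta_l\ne0}\|\beta_l\|_1\,\delta_{\beta_l/\|\beta_l\|_1}.
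\]
If $f(sy)=sf(y)$ for all $s\ge0$ and $y\in[0,\infty)^U$, then $\int f\,\mathrm dH_U=\sum_l f(\beta_l)$. In particular,
\begin{equation}\label{eq:cdf}
 -\log\P(X_U\le z)=\sum_{l\in V}\max_{v\in U}\frac{b_{vl}}{z_v}
 =\int\max_{v\in U}\frac{y_v}{z_v}\,\mathrm dH_U(y),\qquad z\in(0,\infty)^U.
\end{equation}
A finite measure on the unit simplex is determined by the integrals in \eqref{eq:cdf}, so the law of $X_U$ determines $H_U$ \citep[Chapter~5]{Res}.

\section{Conditional tail limit and uniqueness of the source}\label{sec:tail}

For $u\in V$, define the random vector $A^{(u)}=(A_{uv},\,v\in V)$ by
\begin{equation}\label{eq:A}
 A_{uv}=\frac{b_{vJ_u}}{b_{uJ_u}},\qquad\text{so that}\qquad
 \law(A^{(u)})=\sum_{j\in\An(u)}b_{uj}\,\delta_{(\gamma_{jv}/\gamma_{ju},\ v\in V)}.
\end{equation}
For each tournament $\tau$, let $w_{u,\tau}$ be its node closest to $u$. Take independent random vectors, one for each $\tau$, with laws
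\begin{equation}\label{eq:M}
 M^{(u,\tau)}=(M_{wv},\ v\in V_\tau\setminus w)\eqd(A_{wv},\ v\in V_\tau\setminus w),\qquad w=w_{u,\tau}.
\end{equation}
Under criticality $\gamma_{jv}=c_{p(j,v)}$ for $j\in\an(v)$, and these are the increments of \citet[Lemma~3.2]{AS}. Let $t_u(u,v)$ consist of the edges of the shortest trail from $u$ to $v$, redirected away from $u$. Each has the form $(w_{u,\tau},v')$ with $v'\in V_\tau$, so we may define
\[
 \Pi_{uv}=\prod_{e\in t_u(u,v)}M_e,\qquad \Pi_{uu}=1,\qquad \Pi^{(u)}=(\Pi_{uv},\,v\in V).
\]

\begin{prop}[Factorization]\label{prop:fact}
Let $X$ follow the max-linear model on a ttt $\T$ with $\theta\in\mathring\Theta$. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item The source of $\T$ is unique.
\item For every $u\in V$, we have $\law(X/X_u\mid X_u>t)\inlaw\law(\Pi^{(u)})$ as $t\to\infty$.
\item This convergence holds for at least one $u\in V$.
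\end{enumerate}
\end{prop}

The limit exists however many sources there are. This is Example~1 of \citet{Seg}, and we include the short proof.

\begin{lemma}\label{lem:limit}
For every $u\in V$, we have $\law(X/X_u\mid X_u>t)\inlaw\law(A^{(u)})$ as $t\to\infty$.
\end{lemma}

The question is thus whether $A^{(u)}\eqd\Pi^{(u)}$. We treat one cut at a time. Call $(P,Q)$ a \emph{split at $w$} if $P\cup Q=V$, $P\cap Q=\{w\}$, and $w$ lies between every node of $P$ and every node of $Q$.

\begin{lemma}[One cut]\label{lem:cut}
Suppose that $\T$ has a unique source. Let $(P,Q)$ be a split at $w$, let $u\in P$, and let $\tilde A$ be a copy of $A^{(w)}$ independent of $J_u$. Then
\begin{equation}\label{eq:cut}
 \bigl(A^{(u)}_P,\ A^{(u)}_Q\bigr)\eqd\bigl(A^{(u)}_P,\ A_{uw}\tilde A_Q\bigr).
\end{equation}
\end{lemma}

There is a fourth equivalent condition. The vector $X$ has the \emph{global Markov property} on $T$ if $X_K\indep X_L\mid X_S$ for all disjoint non-empty sets $K,L,S\subseteq V$ such that every trail from $K$ to $L$ meets $S$.

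\begin{prop}[Markov property]\label{prop:markov}
Let $X$ follow the max-linear model on a ttt $\T$ with $\theta\in\mathring\Theta$. The source of $\T$ is unique if and only if $X$ has the global Markov property on $T$.
\end{prop}

The forward implication is the classical fact that a structural equation model without v-structures is Markov on its skeleton \citep{LDLL}. We prove it by a direct induction. The converse uses the atom of $X_v/X_i$ in \eqref{eq:ratio}, known from \citet[Lemma~3.4]{GKL}.

\section{Latent variables and parameter identifiability}\label{sec:id}

Suppose now that the graph is known, that $\theta\in\mathring\Theta_*$, and that only $X_U$ is observed, for a non-empty $U\subseteq V$. The nodes of $\bar U=V\setminus U$ are \emph{latent}. The parameter is \emph{identifiable} if $\theta\mapsto\law(X_U)$ is injective on $\mathring\Theta_*$.

\subsection{Restoring one latent variable}

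\begin{lemma}\label{lem:restore}
Let $i\in\bar U$ have distinct children $j,k\in U$, with $\pa(j)=\{i\}$. If two parameters in $\mathring\Theta_*$ give the same law of $X_U$, then they give the same law of $X_{U\cup\{i\}}$.
\end{lemma}

The reason is that rows $i$ and $j$ of the coefficient matrix are proportional outside column $j$, and the second child $k$ lets us recognize that column. The ratio comparison involved, and the identity $b_{jj}=1-c_{ij}$, also occur in \citet{AS}. Using them to restore a single node removes the need to study the supports of the other columns or to solve equations along chains of latent nodes.

\subsection{Identifiability criterion}

\begin{prop}\label{prop:id}
Let $\T$ be a ttt with a unique source, and let $U\subseteq V$ be non-empty. The parameter $\theta\in\mathring\Theta_*$ is identifiable from the law of $X_U$ if and only if
\begin{enumerate}[label=(I\arabic*),nosep]
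\item each latent node has two or more children, and
\item each latent node is the source of a tournament.
\end{enumerate}
If either condition fails, then every $\theta\in\mathring\Theta_*$ shares its law of $X_U$ with some $\theta'\ne\theta$ in $\mathring\Theta_*$.
\end{prop}

Sufficiency follows by applying Lemma~\ref{lem:restore} from the bottom of the graph upward. For necessity we rescale the edges at an offending node. When that node has one child, the rescaling is the one of \citet{AS}. When (I2) fails, a second explicit rescaling replaces their topological argument.

\section{Discussion}

The proofs separate the roles of the hypotheses. The independence of the increments comes from the unique source alone: the proof of Lemma~\ref{lem:cut} applies to every DAG with one source. Completeness of the blocks lets us index the increments by the edges of shortest trails. It also gives each block a node that reaches all the others, which yields the converse, and it ties uniqueness of the source to the absence of v-structures. Criticality matters only for identifiability.

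\appendix

\section{Trees of transitive tournaments}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
(a) Let $v_0,\tau_1,v_1,\dots,\tau_n,v_n$ be the route between the two nodes in the incidence tree. Every trail from $v_0$ to $v_n$ induces a walk in that tree, and so visits $v_0,\dots,v_n$ in this order. Since the blocks are complete, $v_0,\dots,v_n$ is itself a trail, hence the unique shortest one. An interior node $v_k$ belongs to both $\tau_k$ and $\tau_{k+1}$. If there is a path from $v_0$ to $v_n$, then $v_{k-1}\in\an(v_k)$ for each $k$, and acyclicity forces $(v_{k-1},v_k)\in E$.

(b) In a v-structure, $a,v,a'$ is a shortest trail, so $v$ lies between $a$ and $a'$. A node in $\An(a)\cap\An(a')$ would give a trail from $a$ to $a'$ inside $\An(a)\cup\An(a')$, a set that does not contain $v$. So there is no such node, and in particular the source is not unique. Conversely, the shortest trail between two sources starts with a forward edge and ends with a backward one. It therefore contains consecutive nodes $a\to v\leftarrow a'$, and $a,a'$ are non-adjacent by minimality.

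(c) The source $s$ of $\tau$ is a parent of $v$. By (b), any other parent $a$ is adjacent to $s$. The triangle $a,s,v$ lies in one block, which shares two nodes with $\tau$ and so equals $\tau$.
\end{proof}

\section{Proofs for Section~\ref{sec:tail}}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Fix $\varepsilon>0$. For $k\ne j$,
\[
 \P(X_u>t,\ J_u=j,\ Z_k>\varepsilon t)\le\P(b_{uj}Z_j>t)\,\P(Z_k>\varepsilon t)=O(t^{-2}),
\]
whereas $\P(X_u>t)\sim1/t$. Given $X_u>t$, with probability tending to one we thus have $Z_k\le\varepsilon t$ for all $k\ne J_u$. In that case $|X_v/X_u-A_{uv}|\le\varepsilon$ for all $v$, since $b_{vk}\le1$. By \eqref{eq:J}, conditioning on $X_u>t$ does not change the law of $A^{(u)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $r$ be the source.

\emph{Suppose $r\in P$.} A path from $r$ to $v\in Q$ visits $w$, so $w\in\An(v)$ for all $v\in Q$. No path leads from $Q\setminus w$ to $P$, because it would visit $w$ and close a cycle. Hence $J_u$ and $J_w$ take values in $P$. For $j\in P$ and $v\in Q$, \eqref{eq:prod} gives $b_{vj}=b_{wj}\gamma_{wv}$. Therefore $A_{uv}=A_{uw}\gamma_{wv}$ and $\tilde A_v=\gamma_{wv}$ for $v\in Q$, and the two sides of \eqref{eq:cut} are almost surely equal.

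\emph{Suppose $r\in Q$.} With the roles of $P$ and $Q$ exchanged, the same reasoning shows that $\gamma_{wu}>0$, that no path leads from $P\setminus w$ to $Q$, and that
\begin{equation}\label{eq:rankone}
 b_{vj}=b_{wj}\gamma_{wv},\qquad j\in Q,\ v\in P.
\end{equation}
On $\{J_u\notin Q\}$ we have $A^{(u)}_Q=0$, in particular $A_{uw}=0$, so the two sides of \eqref{eq:cut} are equal. Now condition on $\{J_u\in Q\}$. By \eqref{eq:rankone}, $\P(J_u=j)=\gamma_{wu}\P(J_w=j)$ for $j\in Q$. As $J_w$ takes values in $Q$, the conditional law of $J_u$ is the law of $J_w$. Moreover, on this event,
\[
 A_{uv}=\frac{\gamma_{wv}}{\gamma_{wu}}\quad(v\in P),\qquad
 A_{uv}=A_{uw}\,\frac{b_{vJ_u}}{b_{wJ_u}}\quad(v\in Q).
\]
So $A^{(u)}_P$ is constant, and $A^{(u)}_Q$ is the constant $A_{uw}$ times a vector with the law of $\tilde A_Q$. The two sides of \eqref{eq:cut} thus have the same conditional law.
\end{proof}

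\begin{proof}[Proof of Proposition~\ref{prop:fact}]
By Lemma~\ref{lem:limit}, the convergence at $u$ is equivalent to $A^{(u)}\eqd\Pi^{(u)}$.

\emph{(i) implies (ii).} Root the incidence tree at $u$ and list the tournaments $\tau_1,\dots,\tau_m$ by non-decreasing depth. Put $W_k=\{u\}\cup V_{\tau_1}\cup\dots\cup V_{\tau_k}$. We show by induction that $A^{(u)}_{W_k}\eqd\Pi^{(u)}_{W_k}$. For $k=0$ both sides equal one.

For $k\ge1$, the node $w=w_{u,\tau_k}$ is the predecessor of $\tau_k$ in the rooted tree, and it belongs to $W_{k-1}$. Let $Q$ consist of $w$ and all nodes below $\tau_k$, and let $P=(V\setminus Q)\cup\{w\}$. This is a split at $w$ with $W_{k-1}\subseteq P$ and $V_{\tau_k}\subseteq Q$. Taking the increments independent of $J_u$, we get from Lemma~\ref{lem:cut} and \eqref{eq:M} that
\[
 A^{(u)}_{W_k}\eqd\bigl(A^{(u)}_{W_{k-1}},\ A_{uw}M^{(u,\tau_k)}\bigr).
\]
By the definition of the products,
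\[
 \Pi^{(u)}_{W_k}=\bigl(\Pi^{(u)}_{W_{k-1}},\ \Pi_{uw}M^{(u,\tau_k)}\bigr),
\]
where $\Pi^{(u)}_{W_{k-1}}$ involves only $\tau_1,\dots,\tau_{k-1}$ and is independent of $M^{(u,\tau_k)}$. The two recursions agree, and $W_m=V$.

\emph{(ii) implies (iii)} is immediate.

\emph{(iii) implies (i).} Let $s$ be the source of a tournament $\tau$, and let $w=w_{u,\tau}$. Since $b_{vs}>0$ for all $v\in V_\tau$, all coordinates of $M^{(u,\tau)}$ are positive with probability at least $\P(J_w=s)=b_{ws}>0$. By independence, all coordinates of $\Pi^{(u)}$ are simultaneously positive with positive probability. The same then holds for $A^{(u)}$. By \eqref{eq:A}, some $j$ belongs to $\An(v)$ for every $v\in V$. This $j$ is the unique source.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
\emph{One source.} Let $S$ separate $K$ from $L$. Enlarge $K$ to the union of the components of $T-S$ that it meets, and $L$ to the union of the remaining components. Then $K,L,S$ partition $V$, and no edge joins $K$ to $L$. List the nodes with parents before children. We prove
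\begin{equation}\label{eq:ci}
 X_{K\cap W}\indep X_{L\cap W}\mid X_{S\cap W}
\end{equation}
for each initial segment $W$ of the list, the case $W=\varnothing$ being trivial.

Assume \eqref{eq:ci}, let $v$ be the next node, and put $W'=W\cup\{v\}$. By Lemma~\ref{lem:graph}(b), the nodes of $\Pa(v)$ are pairwise adjacent, so $\Pa(v)$ misses $K$ or $L$. By symmetry, say it misses $L$. Then $L\cap W'=L\cap W$. Set
\[
 \mathcal F=\sigma(X_{S\cap W}),\qquad\mathcal G=\sigma(X_{(K\cup S)\cap W},Z_v).
\]
By \eqref{eq:ci} and $Z_v\indep X_W$, the conditional law of $X_{L\cap W}$ is the same given $\mathcal G$ as given $\mathcal F$. By the tower property, it is also the same given any intermediate $\sigma$-field. Since $X_v$ is $\mathcal G$-measurable, both $\sigma(X_{S\cap W'})$ and $\sigma(X_{(K\cup S)\cap W'})$ are intermediate. This proves \eqref{eq:ci} for $W'$.

\emph{Several sources.} By Lemma~\ref{lem:graph}(b), there is a v-structure $a\to v\leftarrow a'$ in which $v$ separates $a$ from $a'$, and $X_a$ and $X_{a'}$ depend on disjoint sets of factors. For $i\in\{a,a'\}$, let $D_i=\{X_v=\gamma_{iv}X_i\}$. As $X_a$ and $X_{a'}$ are independent with continuous laws, $\P(D_a\cap D_{a'})=0$. On the other hand, \eqref{eq:J} and \eqref{eq:ratio} give $\P(D_i\mid X_v)\ge b_{vi}>0$. Since $D_i\in\sigma(X_i,X_v)$, the relation $X_a\indep X_{a'}\mid X_v$ would imply $\P(D_a\cap D_{a'})\ge b_{va}b_{va'}>0$. So the Markov property fails.
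\end{proof}

\section{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Lemma~\ref{lem:restore}]
We compute the law of $X_{U\cup\{i\}}$ from $H_U$. Since $\pa(j)=\{i\}$,
\begin{equation}\label{eq:rows}
 b_{jl}=c_{ij}b_{il}\quad(l\ne j),\qquad b_{ij}=0,\qquad b_{jj}=1-c_{ij},
\end{equation}
where the last identity follows from the first two and \eqref{eq:norm}. If $l\ne j$ and $b_{jl}>0$, then
\[
 \frac{b_{kl}}{b_{jl}}\ \ge\ \frac{c_{ik}b_{il}}{c_{ij}b_{il}}\ =\ \frac{c_{ik}}{c_{ij}}\ >\ \gamma_{jk}\ =\ \frac{b_{kj}}{b_{jj}}.
\]
The strict inequality is criticality: $c_{ij}\gamma_{jk}$ is either zero or the weight of a path from $i$ to $k$ other than the edge $(i,k)$.

Hence, among the atoms $y$ of $H_U$ with $y_j>0$, exactly one minimizes $y_k/y_j$, and only column $j$ contributes to it. This atom multiplied by its mass is $\beta_j$. So $H_U$ determines $\beta_j$, then $c_{ij}=1-b_{jj}$, and then the homogeneous function
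\[
 g(y)=\begin{cases}0&\text{if $y$ is a positive multiple of $\beta_j$,}\\ y_j/c_{ij}&\text{otherwise.}\end{cases}
\]
By \eqref{eq:rows}, $b_{il}=g(\beta_l)$ for every $l\in V$. Applying \eqref{eq:cdf} to $U\cup\{i\}$, we obtain
\[
 -\log\P(X_{U\cup\{i\}}\le z)=\int\Bigl(\frac{g(y)}{z_i}\vee\max_{v\in U}\frac{y_v}{z_v}\Bigr)\,\mathrm dH_U(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of sufficiency in Proposition~\ref{prop:id}]
If $\bar U\ne\varnothing$, choose a latent node $i$ with no latent descendant. By (I2), it is the source of a tournament. The second node $j$ of that tournament has $\pa(j)=\{i\}$, by Lemma~\ref{lem:graph}(c). By (I1), $i$ has another child $k$. Both children are in $U$, so Lemma~\ref{lem:restore} lets us add $i$ to $U$. The remaining latent nodes still satisfy (I1) and (I2). Repeating the step, we recover the law of $X$.

For $(i,v)\in E$, criticality gives $c_{iv}=\gamma_{iv}$. By \eqref{eq:J} and \eqref{eq:ratio}, this number is the essential infimum of $X_v/X_i$, as in \citet{GKL}. So $\theta$ is determined.
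\end{proof}

\begin{proof}[Proof of necessity in Proposition~\ref{prop:id}]
Fix $\theta\in\mathring\Theta_*$ and a latent node $u$ violating (I1) or (I2). Then either $u$ is the source of no tournament, or it has exactly one child. Since $U\subseteq V\setminus u$, it suffices to change $\theta$ while preserving the law of $X_{V\setminus u}$.

Form $\theta'$ by multiplying the weights of the edges into $u$ by $\lambda$ and those of the edges out of $u$ by $\mu$. Primes refer to $\theta'$. By openness, $\theta'\in\mathring\Theta_*$ for $(\lambda,\mu)$ near $(1,1)$. For $l\in\an(u)$, the scale $c_{ll}$ is unchanged and $\gamma'_{lu}=\lambda\gamma_{lu}$. So \eqref{eq:norm} gives $c'_{uu}=1-\lambda(1-c_{uu})$, whatever the value of $\mu$. Take $\lambda\ne1$ close to one.

\emph{Case 1: $u$ is the source of no tournament.} Put $\mu=c_{uu}/c'_{uu}$, which tends to one with $\lambda$. Since $u$ has a parent, $\theta'\ne\theta$. By Lemma~\ref{lem:graph}(c), every tournament containing $u$ also contains this parent, so there is only one such tournament. By Lemma~\ref{lem:graph}(a), $u$ is not an interior node of any shortest path. Criticality of $\theta$ and $\theta'$ therefore yields
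\[
 \gamma'_{lv}=\gamma_{lv}\quad(l,v\ne u),\qquad
 b'_{vu}=c'_{uu}\,\mu\,\gamma_{uv}=b_{vu}\quad(v\ne u).
\]
The recursion \eqref{eq:norm} now gives $c'_{vv}=c_{vv}$ successively for all $v\ne u$. All rows of the coefficient matrix other than row $u$ are thus unchanged, and so is $X_{V\setminus u}$.

\emph{Case 2: $u$ has exactly one child $w$.} Put $\mu=1/\lambda$, so that $\theta'\ne\theta$. The variable $X_u$ appears on the right-hand side of \eqref{eq:sem} only in the equation for $X_w$, where we substitute
\[
 c_{uw}X_u\vee c_{ww}Z_w=\bigvee_{l\in\pa(u)}c_{lu}c_{uw}X_l\ \vee\ \bigl(c_{uw}c_{uu}Z_u\vee c_{ww}Z_w\bigr).
\]
The term in parentheses is a multiple of a unit-Fr\'echet variable, independent of the remaining factors. Hence $X_{V\setminus u}$ is itself a model of the form \eqref{eq:sem}, on a DAG with node set $V\setminus u$ and with unit-Fr\'echet margins. By \eqref{eq:norm}, its law is determined by its edge weights. These depend only on the products $c_{lu}c_{uw}$ and on the weights of the edges not incident to $u$, all of which are the same under $\theta$ and $\theta'$.
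\end{proof}

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2022)]{AKLT}
Am\'endola, C., Kl\"uppelberg, C., Lauritzen, S. and Tran, N.~M. (2022).
Conditional independence in max-linear Bayesian networks.
\emph{Annals of Applied Probability} 32. arXiv:2002.09233.

\bibitem[Asenova and Segers(2023)]{ASblock}
Asenova, S. and Segers, J. (2023).
Extremes of Markov random fields on block graphs: max-stable limits and structured H\"usler--Reiss distributions.
\emph{Extremes} 26. arXiv:2112.04847.

\bibitem[Asenova and Segers(2024)]{AS}
Asenova, S. and Segers, J. (2024).
Max-linear graphical models with heavy-tailed factors on trees of transitive tournaments.
\emph{Advances in Applied Probability} 56. arXiv:2209.14938.

\bibitem[Diestel(2017)]{Die}
Diestel, R. (2017). \emph{Graph Theory}, 5th edition. Springer.

\bibitem[Einmahl et~al.(2012)]{EKS}
Einmahl, J.~H.~J., Krajina, A. and Segers, J. (2012).
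An M-estimator for tail dependence in arbitrary dimensions.
\emph{Annals of Statistics} 40, 1764--1793.

\bibitem[Engelke et~al.(2025)]{EIS}
Engelke, S., Ivanovs, J. and Strokorb, K. (2025).
Graphical models for infinite measures with applications to extremes.
arXiv:2211.15769.

\bibitem[Engelke and Volgushev(2022)]{EV}
Engelke, S. and Volgushev, S. (2022).
Structure learning for extremal tree models.
\emph{Journal of the Royal Statistical Society, Series B} 84. arXiv:2012.06179.

\bibitem[Gissibl and Kl\"uppelberg(2018)]{GK}
Gissibl, N. and Kl\"uppelberg, C. (2018).
Max-linear models on directed acyclic graphs.
\emph{Bernoulli} 24, 2693--2720.

\bibitem[Gissibl et~al.(2021)]{GKL}
Gissibl, N., Kl\"uppelberg, C. and Lauritzen, S. (2021).
Identifiability and estimation of recursive max-linear models.
\emph{Scandinavian Journal of Statistics} 48. arXiv:1901.03556.

\bibitem[Lauritzen et~al.(1990)]{LDLL}
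Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N. and Leimer, H.-G. (1990).
Independence properties of directed Markov fields.
\emph{Networks} 20, 491--505.

\bibitem[Mourahib et~al.(2026)]{MES}
Mourahib, A., Engelke, S. and Segers, J. (2026).
Not everything breaks at once: graphical models for multivariate tails with multiple extreme directions.
arXiv:2612.36942.

\bibitem[Resnick(1987)]{Res}
Resnick, S.~I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

\bibitem[Segers(2020)]{Seg}
Segers, J. (2020).
One- versus multi-component regular variation and extremes of Markov trees.
\emph{Advances in Applied Probability} 52. arXiv:1902.02226.

\end{thebibliography}

\end{document}
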